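# Exact Constrained Full Information Estimation with Bounded Expected Cost per Step under Random Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained full information estimator is usually treated as a benchmark that can only be approximated, because its optimization problem grows with time. We show that under random noise it can be computed exactly, with an expected cost per step that does not grow. We consider detectable linear descriptor systems with polyhedral noise constraints. The noise is independent over time, sub-Gaussian and feasible, with a density that is bounded above everywhere and bounded below on some ball of radius $\sigma$. We prove that old active sets stop changing forever after a lag with exponential tails, on a scale polynomial in $1/\sigma$. We then give a moving horizon estimator that certifies its quadratic arrival cost and returns the full information estimate at every step, in exact arithmetic. The sizes of the quadratic and linear programs it solves have exponential tails, uniformly in time. If the system is observable and the noise density is bounded below on the whole of a bounded constraint set with zero in its interior, the expected memory is bounded too. The first two results also cover state constraints and $\ell_1$ penalties, provided their offsets are random as well. An example shows that the randomness and a power of $1/\sigma$ are both necessary for freezing.

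## 1. Introduction

Without inequality constraints, the full information estimate (FIE) of a linear system is produced by the Kalman filter at a fixed cost per measurement. With constraints, it is the solution of a quadratic program (QP) that gains a stage at every step. Moving horizon estimation (MHE) keeps the last $N$ stages and replaces the rest by an approximate arrival cost [1]. The loss of exactness is generally accepted as the price of a bounded workload.

Two proposals try to recover the FIE by watching the constraints. Chu, Keshavarz, Gorinevsky and Boyd [2] assume that a constraint keeps its status, active or inactive, once it leaves the window. They build the active ones into a quadratic arrival cost. Al-Matouq and Vincent [3] point out that this hypothesis comes with no rule for the horizon, and that a wrong guess may cause divergence. Their multiple window estimator keeps recently active constraints as inequalities, drops the inactive ones, and selects its horizon from the coupling between distant states of the unconstrained smoother. Both methods depend on a prediction about the active set that neither paper proves.

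Later work bounds the error of truncation. Exponential decay of sensitivity holds under uniform second order conditions and uniform linear independence of the active constraints [4]. Exponentially accurate truncations are known for smooth strongly convex objectives [5], [6], and performance bounds for MHE follow from a turnpike assumption [7]. These results give approximations, and their hypotheses can fail along long runs of active constraints. Exact methods with linear total cost exist for scalar problems such as monotone trends [8] and total variation denoising [9]. For finite hidden Markov models, special blocks of observations fix the past of the optimal path [10]. With a continuous state the path need not become fixed in finite time [11], and in our setting it generally does not.

What does become fixed is the active set, and this is enough for exact computation. Under the assumptions of Section 2.1 we prove three results.

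1. The hypothesis of [2] holds at lag $N$, for all later times at once, except with probability exponentially small in $N$ (Theorem 1). No constraint qualification is assumed, and constraints may be active at every stage.
2. The hypothesis can be checked online without revisiting the old stages. This gives an MHE that equals the FIE at every step and solves only problems of bounded expected size (Theorem 2).
3. For observable systems whose noise fills a bounded constraint set, old data can be erased with a guarantee that they will never be needed. The FIE is then a recursive filter with bounded expected memory (Theorem 3).

The proofs adapt several known ideas: critical regions of parametric QPs [12], smoothed analysis [13], the splitting of a distribution into a regular part and a remainder [14], and favourable blocks of observations [10]. From the theory of Schrödinger operators and Lyapunov exponents we borrow decay estimates at a complex parameter [15], the use of subharmonicity in that parameter [16], and averaging over the noise at one site [17].

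Section 2 states the problem and the assumptions. Section 3 gives the freezing theorem and the arrival cost. Section 4 presents the estimator, its cost and a horizon rule, and Section 5 gives an example. The longer proofs are in the appendices.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $\ell_2$ norm of a sequence or the induced norm of a matrix, and $\langle\cdot,\cdot\rangle$ for the inner product of sequences. Intervals of time contain integers only. The positive constants $c,C$ may change from line to line. They depend only on the model and on $\theta,\beta$ in Assumption 2, except that in Theorem 3 they may also depend on $\sigma$.

## 2. The Constrained Full Information Problem

Consider the descriptor model
$$Ex_k=Ax_{k-1}+Bu_{k-1}+w_k,\qquad y_k=Hx_k+v_k,$$
with $x_k\in\mathbb R^n$, polyhedral constraints on $(w_k,v_k)$, prior estimate $\bar x_0$, and weights $P_0,Q,R\succ0$. The scaled residual $r_k=(Q^{-1/2}w_k,R^{-1/2}v_k)\in\mathbb R^p$ has the form
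$$r_k=a_k+Fx_k-Gx_{k-1},\qquad k\ge1,\tag{1}$$
where $a_k$ is known at time $k$, $F=[Q^{-1/2}E;\,-R^{-1/2}H]$ and $G=[Q^{-1/2}A;\,0]$. We work with (1) for general $F,G$. Put $L=P_0^{-1/2}$ and $r_0=L(x_0-\bar x_0)$.

**Definition 1 (Full information estimator).** The FIE at time $T$ minimizes
$$J_T(x)=\tfrac12|r_0|^2+\sum_{k=1}^T\rho(r_k),\qquad \rho(r)=\tfrac12|Mr|^2+g(r).\tag{2}$$
Here $M$ is diagonal with entries in $\{0,1\}$, and $g:\mathbb R^p\to[0,\infty]$ is a polyhedral convex function with domain $\Omega$. We treat two types of problem.

- **Type I:** $M=I$. Taking $g$ to be the indicator function of $\Omega$ gives the usual FIE with noise constraints.
- **Type II:** $g(r)$ depends only on $(I-M)r$. Rows of zero weight are appended to (1) to carry general inequalities $E_cx_k\le A_cx_{k-1}+d_c$ or $\ell_1$ penalties.

### 2.1 Main Assumptions

**Assumption 1 (Detectability).** $MF$ has full column rank, and so does $M(zF-G)$ for every complex $|z|\ge1$.

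For the descriptor model these are the column rank and detectability conditions of [3].

**Assumption 2 (Noise).** There is a trajectory $x^*$, unknown to the estimator, whose residuals $\xi_0,\xi_1,\dots$ are independent and satisfy $\mathbb E\exp(|\xi_k|^2/\beta)\le2$. For $k\ge1$, $\xi_k$ lies in $\Omega$ and has a density $\pi_k\le\theta^{-1}\sigma^{-p}$. Moreover $\pi_k\ge\theta\sigma^{-p}$ on some ball of radius $\sigma\le1$, which may depend on $k$.

These two assumptions are in force throughout. For Type I, $x^*$ is the true state and $\xi_k$ is the true scaled noise. Gaussian, truncated Gaussian and uniform noise are all allowed. The noise need not be centred or identically distributed.

For Type II the appended rows must be random too. This holds for a bounded unknown input with independent random values, and for total variation denoising of a signal with independent random increments, when these have densities as above. It does **not** hold for fixed bounds on a dynamic state.

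Such bounds are covered only in the sense of smoothed analysis. Take any data admitting a trajectory whose residuals are bounded and lie in $\Omega$ at distance at least $\sigma$ from its boundary. Assumption 2 holds once an independent vector, uniform on the ball of radius $\sigma$, is added to each $a_k$.

The last assumption is used only for the memory bound.

**Assumption 3 (Observability and full support).** The problem is of Type I, and $g$ is the indicator of a bounded polyhedron $\Omega$ with $0$ in its interior. We have $\pi_k\ge\theta$ on $\Omega$. Finally, $Fx_j=Gx_{j-1}$ for $j=1,\dots,n$ implies $Gx_0=0$.

For the descriptor model the last condition holds if $[zE-A;\,H]$ has full column rank for all complex $z$ (Appendix A).

### 2.2 Extremals and Active Sets

**Definition 2.** An *extremal* on $[0,b]$ is a pair of sequences $(x,\lambda)$ with
$$\lambda_0=r_0,\qquad\lambda_k\in\partial\rho(r_k),\qquad f_{k-1}=G^T\lambda_k\quad(1\le k\le b),\tag{3}$$
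where the *costates* are $f_0=L^T\lambda_0$ and $f_k=F^T\lambda_k$.

Since $g$ is polyhedral, (3) is necessary and sufficient for $x$ to minimize $J_b(x)-f_b^Tx_b$. The FIE at time $T$ is thus an extremal with $f_T=0$. An initial segment of an extremal is again an extremal.

We use a standard description of polyhedral functions [18]. The set $\Omega$ is partitioned by the relative interiors of finitely many closed polyhedra $\Phi$, the projections of the nonvertical faces of the epigraph of $g$. On the relative interior of $\Phi$, the subdifferential of $g$ is a fixed polyhedron $\partial g_\Phi$, and this is contained in $\partial g(r)$ for every $r\in\Phi$. The direction spaces of $\Phi$ and $\partial g_\Phi$ are orthogonal complements. The graph of $\partial\rho$ is therefore the union of the *pieces*
$$\Gamma_\Phi=\{(r,\lambda):\ r\in\Phi,\ \lambda-Mr\in\partial g_\Phi\}.$$

The *active set* at stage $k$ is the $\Phi$ whose relative interior contains $r_k$. It determines which inequalities are tight and which $\ell_1$ terms vanish.

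A *pattern* is a choice of one piece for each stage. Replacing each piece by its affine hull turns (3), with $f_b$ prescribed, into a square linear system. The pattern is *regular* if this system is nonsingular.

**Lemma 1.** *Almost surely, for every $b$, every pattern containing an extremal is regular, and each $f\in\mathbb R^n$ is the terminal costate of exactly one extremal on $[0,b]$.*

*Proof.* See Appendix A. ∎

## 3. Frozen Active Sets and Exact Arrival Costs

**Theorem 1 (Freezing).** *Under Assumptions 1 and 2, let $T,N\ge1$. With probability at least*
$$1-C\sigma^{-C}e^{-c\sigma^4N},$$
*every stage $k\le T-N$ has the same active set in the FIE at time $T$ and in the FIE at every later time.*

*Proof.* See Appendix B. ∎

To use this theorem without ever making an error, we need an arrival cost that carries its own region of validity.

### 3.1 Cells

For Type I, let $\mathcal V$ be the space of states $x_0$ that begin a sequence with $Fx_j=Gx_{j-1}$ for $j=1,\dots,n$. Define a costate space $\mathcal F$, a stage coordinate $z$ and a space $U$ as follows.

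| | $\mathcal F$ | $z$ | $U$ |
|---|---|---|---|
| Type I | $\mathcal V^\perp$ | $\lambda$ | $\{\lambda:F^T\lambda\in\mathcal F\}$ |
| Type II | $\mathbb R^n$ | $(I-M)(r+\lambda)$ | range of $I-M$ |

Appendix A shows that $F^T\lambda\in\mathcal F$ implies $G^T\lambda\in\mathcal F$. Call an extremal *admissible* if its terminal costate lies in $\mathcal F$. Then all its costates lie in $\mathcal F$ and all its $z_k$ lie in $U$. Every FIE is admissible.

Let $\Pi=I$ for Type I and $\Pi=I-M$ for Type II. On the graph of $\partial\rho$, and on $\operatorname{aff}\Gamma_\Phi$, we have $z=\Pi r+(\lambda-Mr)$. In each case $z$ determines both summands, by monotonicity and by orthogonality respectively. So a point of either set lies in $\Gamma_\Phi$ exactly when $z\in\Pi\Phi+\partial g_\Phi$.

Describe each nonempty polyhedron $(\Pi\Phi+\partial g_\Phi)\cap U$ by finitely many affine inequalities that are not constant on $U$. Their zero sets in $U$ are the *walls*.

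Draw once a vector $o$, uniform on $[0,1]^p$ and independent of the noise. Divide $\lambda$-space into the unit cubes of the grid $o+\mathbb Z^p$. A *cell* is a piece together with a closed cube. Its inequalities are those of the piece, in $z$, and those of the cube, in $\lambda$. The cubes keep the regions of validity bounded, which lets old inequalities become redundant.

### 3.2 The Arrival Cost and Its Certificate

Suppose that cells containing an admissible extremal have been chosen for stages $1,\dots,k$. By Lemma 1, the solution of their linear system is affine in $f=f_k$. In particular
$$x_k=\bar x_k+P_kf,$$
where $P_k\succeq0$ by Appendix A. Let $\mathcal C_k$ be the polyhedron of those $f\in\mathcal F$ for which this solution satisfies all the cell inequalities. For $f\in\mathcal C_k$ the solution is an extremal.

The *record* at stage $k$ consists of $\bar x_k$, $P_k$ and a list $\mathcal L_k$ of inequalities describing $\mathcal C_k$. Starting from $(\bar x_0,P_0,\emptyset)$, it is computed recursively.

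1. Solve the following system for $(x,r,\lambda)$ as affine functions of $f$. It is nonsingular because the pattern is regular.
$$F^T\lambda=f,\qquad r=a_k+Fx-G(\bar x_{k-1}+P_{k-1}G^T\lambda),\qquad(r,\lambda)\in\operatorname{aff}\Gamma_{\Phi_k}.\tag{4}$$
2. Substitute $f_{k-1}=G^T\lambda(f)$ into $\mathcal L_{k-1}$, and append the inequalities of the new cell.
3. Delete every inequality that is tight nowhere on the resulting polyhedron. This takes one linear program (LP) in at most $n$ variables per inequality.

Step 3 leaves the polyhedron unchanged. Otherwise a segment from the polyhedron to a newly admitted point would leave it where a deleted inequality is tight. When $g=0$, equation (4) is the descriptor Kalman filter.

The *window problem* based at $b<T$ is
$$\min_{\zeta,\,x_{b+1},\dots,x_T}\ \tfrac12|\zeta|^2+\sum_{k=b+1}^T\rho(r_k),\qquad x_b=\bar x_b+P_b^{1/2}\zeta.\tag{5}$$
A primal-dual solution *passes* if $G^T\lambda_{b+1}$ satisfies the inequalities $\mathcal L_b$.

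**Lemma 2.** *A solution that passes coincides with the FIE on $[b,T]$. Conversely, suppose the costate $f_b$ of the FIE lies in the interior of $\mathcal C_b$ relative to $\mathcal F$. Then (5) is feasible and every primal-dual solution passes.*

*Proof.* The optimality conditions of (5) are (3) on $(b,T]$, together with $f_T=0$ and $x_b=\bar x_b+P_bf_b$, where $f_b=G^T\lambda_{b+1}$. They imply $f_b\in\mathcal F$. If $f_b\in\mathcal C_b$, the solution joins an extremal on $[0,b]$ to give an extremal with $f_T=0$. This is the FIE.

For the converse, Lemma 1 shows that the FIE satisfies $x_b=\bar x_b+P_bf_b$, so it solves (5). The values of $G^T\lambda_{b+1}$ over all primal-dual solutions form a convex subset of $\mathcal F$. By the first part, this set meets a neighbourhood of $f_b$ only at $f_b$. Hence it is that single point. ∎

## 4. Certified Moving Horizon Estimation

### 4.1 The Algorithm

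**Algorithm I.** Draw $o$, store the initial record and set $j_0=0$. For $T=1,2,\dots$:

1. For $N=1,2,4,\dots$, solve (5) with $b=\max(T-N,j_0)$, until it is feasible and its solution passes.
2. Output $x_T$.
3. For $k=b+1,\dots,T$, choose a cell containing $(r_k,\lambda_k)$ and recompute the record at stage $k$.

Let $\mathcal N_T$ be the maximum of the accepted length $T-b$ and the lengths of the lists read or stored at step $T$. The step solves $O(1+\log\mathcal N_T)$ QPs with at most $\mathcal N_T$ stages. It also solves $O(\mathcal N_T^2)$ LPs with $O(\mathcal N_T)$ inequalities, and does $O(\mathcal N_T^2)$ other operations.

**Theorem 2 (Exactness at bounded cost).** *Under Assumptions 1 and 2, Algorithm I in exact arithmetic almost surely outputs the full information estimate at every time. For all $T,N\ge1$,*
$$\mathbb P(\mathcal N_T>N)\le C\sigma^{-C}e^{-c\sigma^4N}.$$
*Hence, if each QP and LP is charged a polynomial in its size, every moment of the cost of a step is bounded by a polynomial in $1/\sigma$, uniformly in $T$.*

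*Proof.* See Appendix C. ∎

**Remark 1.** The expected cost of computing all of the first $T$ estimates is therefore $O(T)$. The algorithm does not need to know $\sigma$, $\theta$ or $\beta$.

### 4.2 Erasing the Past

Algorithm I rarely reads old records, but it keeps them. Under Assumption 3 it can erase them safely.

Fix an integer $m$. Call stage $j>m$ *free* if $r_j$ is interior to $\Omega$ for every feasible trajectory on stages $j-m,\dots,j+m$ that has least cost among those with the same two end states. This property depends only on $a_{j-m},\dots,a_{j+m}$. It is decided by a fixed number of LPs, one for each pattern on the block.

**Lemma 3.** *Under Assumptions 1–3, there is an $m$, depending only on the model, such that every stage $j>m$ is free with probability at least $c$. There are also constants $C_*$ and $\gamma_*<1$, depending only on the model, with the following property. If a free stage $j\le T-m$ is followed by $i$ free stages in $(j,T-m]$, then the costates $f_j$ of any two extremals on $[0,T]$ differ by at most $C_*\gamma_*^i$.*

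*Proof.* See Appendix D. ∎

**Algorithm II** is Algorithm I with one more step. It also stores the affine maps $f_k\mapsto f_{k-1}$ from (4), which give the current costates from $f_T=0$.

4. Determine whether stage $T-m$ is free. For each stored free stage $j>j_0$, let $i$ be the number of later stages known to be free. Test whether $\mathcal L_j$ holds strictly on the closed ball in $\mathcal F$ of radius $C_*\gamma_*^i$ about the current $f_j$. Move $j_0$ to the latest $j$ that passes this test, if there is one. Erase everything before $j_0$, except the last $2m+1$ data vectors.

**Theorem 3 (A recursive form of the FIE).** *Under Assumptions 1–3, Algorithm II in exact arithmetic almost surely outputs the full information estimate at every time. The number of stored stages and the length of the longest stored list exceed $N$ with probability at most $Ce^{-cN}$, uniformly in $T$. Thus every moment of the memory, and of the cost per step as charged in Theorem 2, is bounded uniformly in $T$.*

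*Moreover, the exact arrival cost $Z_T(x_T)=\min_{x_0,\dots,x_{T-1}}J_T(x)$ equals, up to an additive constant, the value of (5) with $b=j_0$ and $x_T$ held fixed. This holds for every $x_T$.*

*Proof.* See Appendix D. ∎

### 4.3 Horizon Length Selection

If a small probability of failure is acceptable, the lists can be omitted. What remains is a fixed-horizon estimator of the kind proposed in [2].

**Corollary 1.** *Under Assumptions 1 and 2, run Algorithm I with $b=\max(T-N,0)$ and no test, where*
$$N\ge C\sigma^{-4}\log\frac{2T_f}{\sigma\varepsilon},\qquad0<\varepsilon<1.$$
*With probability at least $1-\varepsilon$, its output equals the full information estimate at every time $T\le T_f$.*

*Proof.* See Appendix C. ∎

## 5. Example

Take $x_k=x_{k-1}+w_k$ and $y_k=x_k+v_k$, with $|w_k|\le1$ and unit weights. The unconstrained coupling between states $q$ steps apart decays like $((3-\sqrt5)/2)^q$. We show that one measurement can nevertheless change the active set at any depth.

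Let $x_k$ now denote the estimation error, and let $\mu_k$ be the first component of $\lambda_k$. With sat denoting projection onto $[-1,1]$, conditions (3) for the FIE read
$$w_k+x_k-x_{k-1}=\operatorname{sat}(\mu_k),\qquad\mu_1=\xi_0+x_0,\qquad\mu_{k+1}=\mu_k+x_k-v_k,\qquad\mu_{T+1}=0.$$

Let $q\ge4$ be even, $T=2q$ and $w_k=0$. Put $x_k=(-1)^k/2$. For $1\le k\le T$ put $\mu_k=3(-1)^k$, except that $\mu_q=5/4$. Define $\xi_0$ and $v_1,\dots,v_T$ by the equations above; they are bounded by 7. This is the FIE at time $T$, and every constraint is active.

Now add $s_1=-(q+4)/(4q(q+1))$ to $x_0,\dots,x_{q-1}$, and add $s_2=-1/q$ to $x_q,\dots,x_T$. The recursion for $\mu$ gives
$$\mu_q=\tfrac54+qs_1=1+s_2-s_1\in\left(0,1-\tfrac1{2q}\right],\qquad\mu_{T+1}=qs_1+(q+1)s_2\in\left[-\tfrac74,-\tfrac54\right].$$
Every other $\mu_k$ keeps its sign and has modulus at least $5/4$. Set $x_{T+1}=x_T-1$ and $v_{T+1}=\mu_{T+1}+x_{T+1}$. The result is the FIE at time $T+1$, and the constraint at stage $q$ is now inactive.

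Finally, perturb each $(w_k,v_k)$ by at most $\sigma$. In either pattern the states form one or two rigid blocks. Their offsets solve a system with diagonal dominance at least $q$, whose right side moves by $O(q^2\sigma)$. So the states move by $O(q\sigma)$ and the $\mu_k$ by $O(q^2\sigma)$. For $\sigma=cq^{-3}$ both patterns persist.

Uniform perturbations of this size satisfy Assumption 2 with fixed $\theta,\beta$, yet the active set changes at a lag of order $\sigma^{-1/3}$ with probability one. Thus no lag works for all bounded data, and a power of $1/\sigma$ is unavoidable in Theorem 1. The unconstrained coupling used in [3] does not control this lag.

## 6. Conclusion

For detectable linear systems with polyhedral noise constraints and noise satisfying Assumption 2, full information estimation is a moving horizon computation with a random horizon. The arrival cost is quadratic, its validity can be certified, and the horizon has exponential tails. With observability and noise that fills a bounded constraint set, the past can also be erased.

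We do not claim that the exponent 4 is sharp, and the constants are too conservative for numerical tuning. Unperturbed bounds on dynamic states, and the effect of rounding errors, are not covered.

## Appendix A. Basic Estimates and Proof of Lemma 1

In all the appendices we subtract $x^*$ from $x$, which leaves residuals and multipliers unchanged. Then $r=\xi+Dx$, where $(Dx)_0=Lx_0$ and $(Dx)_j=Fx_j-Gx_{j-1}$. The trajectory $x=0$ is feasible. At stage 0, $M$ means the identity.

**Detectability.** Write $\bar F=MF$ and $\bar G=MG$. By Assumption 1 and the Hautus test, the pair $(\bar F^\dagger\bar G,\,(I-\bar F\bar F^\dagger)\bar G)$ is detectable. Hence $\bar F$ has a left inverse $\Lambda$ for which $\bar A=\Lambda\bar G$ is Schur stable.

Since $x'=\bar Ax+\Lambda M(Fx'-Gx)$, a small multiple $W$ of a positive definite quadratic Lyapunov function for $\bar A$ satisfies, for some $\kappa>0$,
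$$W(x')-W(x)+\kappa(|x|^2+|x'|^2)\le\tfrac14|M(Fx'-Gx)|^2,\qquad W(x)\le\tfrac14|Lx|^2.\tag{A.1}$$
This also holds for complex vectors. Summing gives $\|x\|\le C\|MDx\|$. So $J_b$ is strongly convex, and $J_b-f^Tx_b$ has a unique minimizer.

**Monotonicity.** The costate equations give, for any sequence $x'$,
$$\lambda_j^T(Dx')_j=f_j^Tx'_j-f_{j-1}^Tx'_{j-1},\qquad\langle\lambda,Dx'\rangle=f_b^Tx_b'.\tag{A.2}$$
Let $\Delta$ denote the difference of two extremals on $[0,b]$, possibly with different noise. Monotonicity of $\partial g$ gives
$$\|M\Delta r\|^2\le\langle\Delta\lambda,\Delta r\rangle=\langle\Delta\lambda,\Delta\xi\rangle+\Delta f_b^T\Delta x_b.\tag{A.3}$$
For equal noise it follows that
$$\|\Delta x\|\le C|\Delta f_b|.\tag{A.4}$$

**Proof of Lemma 1.** Consider variations of the linear system of a pattern, driven by $(\delta\xi,\delta f)$. Each $\delta r_j$ is parallel to $\Phi_j$, and $\delta\lambda_j-M\delta r_j$ is orthogonal to $\Phi_j$. So any two variations satisfy
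$$\langle\delta\lambda',\delta\xi\rangle+\delta f'^T\delta x_b=\langle\delta\lambda',\delta r\rangle=\langle M\delta r',M\delta r\rangle.\tag{A.5}$$

A homogeneous solution therefore has $MD\delta x=0$, and so $\delta x=0$. If the pattern is singular, there is a nonzero $\delta\lambda$ with $\delta\lambda_0=0$, with each $\delta\lambda_j$ orthogonal to $\Phi_j$, and with $D^T\delta\lambda=0$. If the pattern contains an extremal, then $\langle\delta\lambda,\xi\rangle=\langle\delta\lambda,r\rangle$ is a constant determined by the pattern. This confines $(\xi_1,\dots,\xi_b)$ to a hyperplane, which has probability zero. There are countably many patterns.

Finally, all multipliers of the unique minimizer lie in the pattern of its active sets. Regularity of that pattern makes them unique. ∎

**Sensitivities.** For a regular pattern put $K=\partial\lambda/\partial\xi$ and $Y=\partial\lambda/\partial f$. The symmetry of the right side of (A.5) gives
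$$K\succeq0,\qquad P_b=\partial x_b/\partial f\succeq0,\qquad\partial x_b/\partial\xi=-Y^T.$$

For a set $S$ of stages, let $K_S$ be the principal block of $K$ and $Y_S$ the corresponding rows of $Y$. Take $\delta\xi=v$ supported on $S$ and $\delta f=0$. Then
$$|Y_S^Tv|=|\delta x_b|\le C(\|M\delta r\|+|v|),\qquad\|M\delta r\|^2=v^TK_Sv.$$
Hence
$$\|(I+K_S)^{-1/2}Y_S\|\le C.\tag{A.6}$$

For fixed $f$, the map $\xi\mapsto x$ is single valued and its graph is a finite union of polyhedra. So it is continuous and piecewise affine. Off finitely many hyperplanes, $\lambda$ is locally affine in $\xi$ as well. There the derivatives in $\xi$ are those of any pattern containing the extremal.

**The space $\mathcal F$ for Type I.** A sequence with $Dx=0$ on stages $1,\dots,n$ has $x_j=\bar A^jx_0$, and $(G-F\bar A)\bar A^jx_0=0$ for $j<n$. By Cayley–Hamilton it extends to all stages. Thus each $x\in\mathcal V$ satisfies $Gx=Fx'$ for some $x'\in\mathcal V$. It follows that $F^T\lambda\in\mathcal F$ implies $G^T\lambda\in\mathcal F$.

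In the descriptor model, the states $x_1,x_2,\dots$ of such a sequence span an $\bar A$-invariant subspace of $\ker H$ on which $E\bar A=A$. If $[zE-A;\,H]$ always has full column rank, this subspace contains no eigenvector. It is then zero, and $Gx_0=Fx_1=0$.

## Appendix B. Proof of Theorem 1

We prove a stronger statement, which Appendix C also needs.

**Proposition B.** *For $k,N\ge1$ there is an event $\mathcal E(k,N)$, of probability at least $1-C\sigma^{-C}e^{-c\sigma^4N}$, with the following property. Consider*

- *the FIEs at all times $T\ge k+N$, and*
- *all admissible extremals on $[0,k+N]$ whose multipliers $\lambda_1,\dots,\lambda_{k+N}$ differ from those of one such FIE by at most 1 in each coordinate.*

*On $\mathcal E(k,N)$, all of these have $z_k$ strictly on the same side of every wall, and $\lambda_k$ in the same open cube.*

We may assume $N\ge\max(N_0,\sigma^{-4})$ for a large constant $N_0$, since otherwise the bound is trivial. Powers of $1/\sigma$ are then absorbed into powers of $N$.

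We first bound the multipliers (B.1). We then show that the terminal costate has exponentially little influence on stage $k$ on average (B.2 and B.3). Finally we show that stage $k$ is rarely near a wall (B.4), and make the influence bound uniform in the costate (B.5).

### B.1 Bounds on the Multipliers

Let $\gamma_j$ be the probability density proportional to $(1-2|\xi-o_j|/\sigma)_+$, where $o_j$ is the centre of the ball in Assumption 2. Then $\pi_j\ge\theta_1\gamma_j$ for a constant $\theta_1\in(0,\frac12]$.

We may therefore attach marks $\iota_j\in\{0,1\}$ so that the pairs $(\xi_j,\iota_j)$ are independent, $\mathbb P(\iota_j=1)=\theta_1$, and $\xi_j$ has density $\gamma_j$ given $\iota_j=1$. Set $\iota_0=0$. Let $d_j=\min(1,\operatorname{dist}(\xi_j,\partial\Omega))$. At a marked stage, $d_j\ge\sigma/2$.

For an extremal put
$$\psi_j=f_j^Tx_j-W(x_j),\qquad\chi_j=d_j|\lambda_j|+\kappa(|x_j|^2+|x_{j-1}|^2).$$

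**Lemma B.1.** *There is an event $\mathcal G$ of probability at least $1-Ce^{-cN}$, not involving $(\xi_k,\iota_k)$, on which the following hold.*

1. *Each half of $(k,k+N]$ contains at least $\theta_1N/4$ marked stages.*
2. *If $\xi_k\in\Omega$ and $|\xi_k|^2\le4N$, every extremal on $[0,b]$ with $b\ge k$ satisfies*
$$\sum_{j=k}^{\min(b,k+N)}\chi_j\le C(N+|f_b|^2).\tag{B.1}$$

*Proof.* Let $\nu=\lambda_j-Mr_j\in\partial g(r_j)$. Apply the subgradient inequality at the point $\xi_j+d_j\nu/|\nu|\in\Omega$, and use $0\le g\le C(1+|\cdot|)$ on $\Omega$. This gives
$$\nu^T(Dx)_j\ge d_j|\nu|-C(1+|\xi_j|),$$
which is trivial if $\nu=0$. Adding $(Mr_j)^T(Dx)_j$ yields
$$\lambda_j^T(Dx)_j\ge d_j|\lambda_j|+\tfrac12|M(Dx)_j|^2-\omega_j,\qquad\omega_j=C(1+|\xi_j|^2).$$
By (A.1) and (A.2),
$$\psi_j-\psi_{j-1}\ge\chi_j-\omega_j,\qquad\psi_0\ge-\omega_0,\qquad\psi_b\le C|f_b|^2.\tag{B.2}$$

Choose a constant $\chi^*$ so that $X_j=\omega_j-\chi^*\iota_j$ has mean at most $-1$ for $j\ge1$. The $X_j$ are independent and uniformly subexponential. Hence, for a small constant $s>0$, we have $\mathbb Ee^{sX_j}\le e^{-s/2}$ for $j\ge1$, and $\mathbb Ee^{sX_0}\le C$.

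Let $\mathcal G$ be the event that statement 1 holds and that $\sum_{j\in I}X_j\le N$ for every interval $I$ that avoids $k$ and meets $[k-1,k+N+1]$. There are at most $N+l+3$ such intervals of length $l$. Chernoff's bound gives the stated probability.

Call a stage *calm* if it is marked and $\chi_j\le\chi^*$. At a calm stage, $|\psi_j|$ and $|\psi_{j-1}|$ are at most $C/\sigma\le CN$. At any other stage, $\psi_j-\psi_{j-1}\ge-X_j$.

Let $i=\min(b,k+N)$. Summing forward from $i$ until the next calm stage, or until $b$, gives $\psi_i\le C(N+|f_b|^2)$. Summing backward from $k-1$ to the last calm stage, or to 0, gives $\psi_{k-1}\ge-CN$. Also $\sum_{j=k}^{k+N}\omega_j\le CN$. Summing (B.2) over $[k,i]$ now proves (B.1). ∎

### B.2 Influence Is Controlled by a Determinant

**Lemma B.2.** *For a regular pattern on $[1,b]$, a set $S\subset[k,b]$ containing $k$, and $0<t\le\frac14$,*
$$\|Y_k\|\le Ct^{-1/2}\det(I+tK_S)\,e^{-c\sqrt t\,|S|}.$$

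*Proof.* Fix a unit vector $\delta f$, put $\mathsf d=\det(I+tK_S)$, and consider the vector polynomial
$$\mathsf q(s)=\operatorname{adj}(I+sK_S)\,Y_S\,\delta f.$$
Every eigenvalue $\mu\ge0$ of $K_S$ satisfies $\sqrt{1+\mu}/(1+t\mu)\le t^{-1/2}$. Diagonalizing $K_S$ and using (A.6), we get
$$|\mathsf q(s)|\le C\mathsf d\,t^{-1/2}\qquad\text{for }|s|=t.\tag{B.3}$$

Now suppose also that $\operatorname{Re}s\ge t/2$, and set $u=(I+sK_S)^{-1}Y_S\delta f$. Consider the complex variation driven by $\delta f$ and $\delta\xi_S=-su$. It has $\delta\lambda_S=u$, so
$$(D\delta x)_j=\delta r_j+s\,\delta\lambda_j\mathbf 1_{j\in S}.$$
Since $\delta\lambda_j^*\delta r_j=|M\delta r_j|^2$, it follows that
$$\operatorname{Re}\,\delta\lambda_j^*(D\delta x)_j\ge\tfrac12|M(D\delta x)_j|^2+\left(\tfrac t2-t^2\right)|\delta\lambda_j|^2\mathbf 1_{j\in S}.$$

Let $\varphi_j=\operatorname{Re}\,\delta f_j^*\delta x_j-W(\delta x_j)$. By (A.1) and (A.2), $\varphi_0\ge0$, $\varphi_b\le C$, and
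$$\varphi_j-\varphi_{j-1}\ge\kappa|\delta x_j|^2+\tfrac t4|\delta\lambda_j|^2\mathbf 1_{j\in S}.$$
For $j\in S$ this gives
$$\varphi_j\le\|F\|\,|\delta\lambda_j|\,|\delta x_j|\le Ct^{-1/2}(\varphi_j-\varphi_{j-1}),$$
so $\varphi_{j-1}\le(1-c\sqrt t)\varphi_j$. Hence $\frac t4|u_k|^2\le\varphi_k\le Ce^{-c\sqrt t|S|}$. Since $|\det(I+sK_S)|\le\mathsf d$, we obtain
$$|\mathsf q_k(s)|\le C\mathsf d\,t^{-1/2}e^{-c\sqrt t|S|}$$
on one third of the circle $|s|=t$.

The function $\log|\mathsf q_k|$ is subharmonic, so its value at 0 is at most its mean on that circle. Use (B.3) on the other two thirds, and note that $\mathsf q_k(0)=Y_k\delta f$. ∎

### B.3 Averaging the Determinant

For $0<h\le1$ define the convex sets
$$\mathcal D=\{\xi\in\Omega:\operatorname{dist}(\xi,\partial\Omega)\ge h,\ |\xi|^2\le4N\},$$
$$\mathcal D'=\{\xi\in\Omega:\operatorname{dist}(\xi,\partial\Omega)\ge2h,\ |\xi|^2\le N\}.$$
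The $h$-neighbourhood of $\mathcal D'$ lies in $\mathcal D$.

**Lemma B.3.** *Fix $b\in(k+N/2,k+N]$ and $f$ with $|f|\le C/\sigma$. For the extremal on $[0,b]$ with terminal costate $f$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\int_{\mathcal D}\|Y_k\|\,d\xi_k\Big]\le CN^Ch^{-p}e^{-c\sigma^4N}.$$

*Proof.* For $\alpha\ge1/\sigma$ define the envelope $\gamma_j^*(y)=\sup_\xi\gamma_j(\xi)e^{-\alpha|y-\xi|}$. Let $l=C\sigma^{-p-1}$ be the slope of $\gamma_j$, and let $d(y)$ be the distance from $y$ to the boundary of its support.

We have $\gamma_j(\xi)\le\gamma_j(y)+l|y-\xi|$. So $\gamma_j^*=\gamma_j$ at points of the support with $d(y)\ge1/\alpha$, and $\gamma_j^*(y)\le2(l/\alpha)e^{-\alpha d(y)/2}$ elsewhere. Integration gives
$$\int\gamma_j^*\le1+C(\alpha\sigma)^{-2}.\tag{B.4}$$

Let $S$ consist of $k$ and the marked stages in $(k,b]$. On $\mathcal G$ we have $cN\le|S|\le N+1$. Condition on the marks and on the noise outside $S$.

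By (A.3), the map $\xi_S\mapsto\tilde\xi_S=\xi_S+t\lambda_S$ is injective. Off a null set it is piecewise affine, with Jacobian determinant $\det(I+tK_S)$. On $\mathcal G\cap\{\xi_k\in\mathcal D\}$, the bound (B.1) gives $|\tilde\xi_k|\le CN/h$ and $\sum_{j\in S\setminus k}|\lambda_j|\le CN/\sigma$. Therefore
$$\prod_{j\in S\setminus k}\gamma_j(\xi_j)\le e^{C\alpha tN/\sigma}\prod_{j\in S\setminus k}\gamma_j^*(\tilde\xi_j).$$
Changing variables to $\tilde\xi_S$ and using (B.4),
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\int_{\mathcal D}\det(I+tK_S)\,d\xi_k\Big]\le(CN/h)^p\exp\!\Big(CN\big[\alpha t/\sigma+(\alpha\sigma)^{-2}\big]\Big).$$

Take $t=c_0\sigma^8$ and $\alpha=(t\sigma)^{-1/3}$. The exponent here is $Cc_0^{2/3}\sigma^4N$, while Lemma B.2 contributes $-c\,c_0^{1/2}\sigma^4N$. The second dominates when the constant $c_0$ is small. ∎

### B.4 Distance from the Walls

Let $V(\xi_k,f)$ be the minimum of $J_b-f^Tx_b$, with the other noise held fixed. It is convex in $\xi_k$, with subgradient $\lambda_k$. Its gradient in $f$ is $-x_b$. Put $\tau=h^{p+2}$, and let $e_1,\dots,e_p$ be the coordinate vectors.

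**Lemma B.4.** *Let $b\ge k+n$. Except with probability $CN^Ch+Ce^{-cN}$, the event $\mathcal G\cap\{\xi_k\in\mathcal D'\}$ occurs and the FIE at time $b$ has the following properties.*

1. *The distances from $z_k$ to the walls, and from $\lambda_k$ to the grid hyperplanes, are at least $N^2h^p$.*
2. *$\|K_{\{k\}}\|\le h^{-2}$.*
3. *$V(\xi_k+\tau e_i,0)+V(\xi_k-\tau e_i,0)-2V(\xi_k,0)\le\tau h^p$ for each $i$.*

*Proof.* Assumption 2 gives $\pi_k\le CN^C$ and $\mathbb P(\xi_k\notin\mathcal D')\le CN^Ch+2e^{-N/\beta}$. Fix the other noise and marks in $\mathcal G$. By (B.1), $|z_k|+|\lambda_k|\le CN/h$ for $\xi_k\in\mathcal D$.

We claim that if $\xi_k$ changes by a vector in $U$, then
$$|\Delta\xi_k|\le C|\Delta z_k|.\tag{B.5}$$

*Type II.* Monotonicity bounds $|\Pi\Delta r_k|$ and $|\Pi\Delta\lambda_k|$ by $|\Delta z_k|$. Since $M\Delta\xi=0$, (A.3) gives $\|\Delta x\|^2\le C|\Delta z_k||\Delta\xi_k|$. Also $|\Delta\xi_k|\le|\Delta z_k|+C\|\Delta x\|$. Together these prove (B.5).

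*Type I.* We construct $\mu$ with $D^T\mu=0$, $\mu_k=\Delta\xi_k$ and $\|\mu\|\le C|\Delta\xi_k|$.

Since $F^T\mu_k\in\mathcal V^\perp$, the functional $\mu_k^TFx_k$ vanishes whenever $Dx=0$ on stages $k+1,\dots,k+n$. So it equals $-\sum_{j=k+1}^{k+n}\mu_j^T(Dx)_j$ for some $\mu_j$ of norm at most $C|\mu_k|$. Set the later $\mu_j$ to zero.

For $j<k$ put $\tilde f_j=(\bar A^T)^{k-1-j}G^T\mu_k$. Take $\mu_j=\Lambda^T\tilde f_j$ for $1\le j<k$, and $\mu_0=L^{-T}\tilde f_0$. These satisfy the costate equations and decay geometrically into the past. Now
$$|\Delta\xi_k|^2=\langle\mu,\Delta r\rangle\le C|\Delta\xi_k|\,\|\Delta r\|,$$
while (A.3) gives $\|\Delta r\|^2\le|\Delta z_k||\Delta\xi_k|$. This proves (B.5).

The points of $U$ of norm at most $CN/h$ that lie within $N^2h^p$ of a wall have volume at most $CN^Ch$ in $U$. Fix the component of $\xi_k$ orthogonal to $U$. By (B.5), the corresponding values of $\xi_k$ form a Lipschitz image of a subset of those points. Integrating over the orthogonal component proves the claim about walls. The claim about the grid holds because $o$ is uniform and independent of the noise.

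Along a line parallel to $e_i$, the derivative of $V(\cdot,0)$ is nondecreasing, and it is bounded by $CN/h$ within $\mathcal D$. Over the part of the line in $\mathcal D'$, the $i$th diagonal entry of $K_{\{k\}}$ therefore has integral at most $CN/h$. The second difference in statement 3 has integral at most $C\tau^2N/h$. Integrating over the lines and applying Markov's inequality proves statements 2 and 3. ∎

### B.5 Proof of Proposition B and Theorem 1

Work on $\mathcal G\cap\{\xi_k\in\mathcal D'\}$. By (B.1), each extremal listed in the proposition has $\sum|\lambda_j|\le CN/\sigma$, where the sum is over the marked stages in $(k+N/2,k+N]$. There are at least $cN$ such stages. So any two of these extremals share a stage $b$ in that interval at which both satisfy $|f_b|\le R_0:=C/\sigma$.

Fix a deterministic $b$ in the interval and $v\in\{\pm\tau e_i\}$. Define
$$\Theta_v(f)=V(\xi_k+v,f)-V(\xi_k,f).$$
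By (A.4), $\nabla\Theta_v$ is $C$-Lipschitz. For each $f$ and almost every $\xi$,
$$\nabla\Theta_v(f)=x_b(\xi_k,f)-x_b(\xi_k+v,f)=\int_0^1Y_k(\xi_k+sv,f)^Tv\,ds.$$
Lemma B.3 and Fubini's theorem give
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\mathbf 1_{\xi_k\in\mathcal D'}\int_{|f|\le R_0+1}|\nabla\Theta_v|\,df\Big]\le CN^Ch^{-p}e^{-c\sigma^4N}.$$

If $|\nabla\Theta_v|>\tau^2$ at some point with $|f|\le R_0$, Lipschitz continuity makes this integral at least $c\tau^{2n+2}$. Choose $h=e^{-c_1\sigma^4N}$ with $c_1$ small. By Markov's inequality and a union bound over $b$ and $v$, outside an event of probability $CN^Ch$ we have
$$|\Theta_v(f)-\Theta_v(0)|\le R_0\tau^2\qquad\text{for all }b,\ v\text{ and }|f|\le R_0.$$

Let $\mathcal E(k,N)$ be the event that this holds and that the conclusions of Lemma B.4 hold for every $b\in(k+N/2,k+N]$. Its complement has probability at most
$$CN^Ce^{-c\sigma^4N}\le C\sigma^{-C}e^{-c\sigma^4N/2}.$$

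On this event, take any extremal on $[0,b]$ with terminal costate $|f|\le R_0$. Convexity gives
$$-\Theta_{-\tau e_i}(f)/\tau\ \le\ e_i^T\lambda_k\ \le\ \Theta_{\tau e_i}(f)/\tau.$$
By statement 3 of Lemma B.4, $e_i^T\lambda_k$ lies in an interval that does not depend on $f$ and has length at most $h^p+2R_0\tau\le CNh^p$.

Applying (A.4) on $[0,k]$ gives $|\Delta r_k|\le C|\Delta\lambda_k|$. Thus any two of the listed extremals satisfy
$$|\Delta\lambda_k|+|\Delta z_k|\le CNh^p<N^2h^p.$$
Compare each of them with the FIE at time $k+N$ and use statement 1 of Lemma B.4. This proves Proposition B.

For Theorem 1, let $\ell_T$ be the largest value of $T-k$, over $1\le k<T$, for which $\mathcal E(k,T-k)$ fails. Set $\ell_T=0$ if there is none. Summing the bounds of Proposition B gives
$$\mathbb P(\ell_T\ge N)\le C\sigma^{-C}e^{-c\sigma^4N}.\tag{B.6}$$
If $T-k>\ell_T$, then at stage $k$ the FIEs at all times from $T$ on lie in exactly the same pieces. The active set is the smallest $\Phi$ among these pieces, so it is the same for all of them. ∎

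## Appendix C. Proof of Theorem 2 and Corollary 1

**Exactness.** The window based at 0 is the full problem and always passes, so each step terminates. By Lemma 2 and induction, the output is exact. Moreover, after step $T$ the chosen cells contain the FIE at time $T$ at every stage.

**Window length.** Let $b\le T-2-\ell_{T-1}$. For each $1\le k\le b$ the event $\mathcal E(k,T-1-k)$ occurs. So the FIE at time $T$ strictly satisfies the inequalities of the cells in use after step $T-1$ at these stages. Its costate $f_b$ is then interior to $\mathcal C_b$, and the window passes by Lemma 2. With doubling, the accepted length is at most $2(\ell_{T-1}+2)$.

**List length.** Suppose the list $\mathcal L_j$, built at some step $T\ge j$, keeps an inequality from a stage $k<j$. That inequality is tight for some $f\in\mathcal C_j$. The corresponding admissible extremal on $[0,j]$ lies in the same closed cubes as the FIE at time $T$, so it is among those listed in Proposition B with $N=j-k$.

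But its $z_k$ is on a wall, or its $\lambda_k$ is on a grid hyperplane. Hence $\mathcal E(k,j-k)$ fails, and $j-k\le\ell_j$. Every version of $\mathcal L_j$ therefore has at most $C(\ell_j+1)$ inequalities.

Applying (B.6) to $\ell_j$ for $T-N\le j\le T$, with a union bound, gives the tail bound on $\mathcal N_T$. The moment bounds follow by summation.

For Corollary 1, (B.6) shows that with probability at least $1-\varepsilon$ we have $\ell_{T-1}+2\le N$ for all $T\le T_f$. By induction on $T$, every omitted test would then have passed. ∎

## Appendix D. Proof of Lemma 3 and Theorem 3

We use Hoffman's bound [19]. The distance from a point to the solution set of a feasible system of linear inequalities is at most a constant times the violation at that point, and the constant depends only on the coefficient matrix.

By Assumption 3 and the injectivity of $F$,
$$(Dx)_1=\dots=(Dx)_n=0\quad\Longrightarrow\quad Gx_0=0,\quad x_1=\dots=x_n=0.\tag{D.1}$$
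In particular $|x_n|\le C\sum_{j=1}^n|(Dx)_j|$ for every sequence, and $\mathcal F$ is the range of $G^T$.

### D.1 Free Stages Occur

**A pinning block.** Consider stages $-n+1,\dots,n$, with $D$ acting on $x_{-n},\dots,x_n$ and no prior term. Choose a vertex of the projection of the polytope $\Omega^{2n}$ onto $(\operatorname{range}D)^\perp$. Its preimage in $\Omega^{2n}$ is a face, and hence a product of faces of $\Omega$. Fix a point $\xi^\circ$ in it.

If $\xi^\circ+Dx\in\Omega^{2n}$, then this point lies in the same face. By the product structure, so does $\xi^\circ+\mathbf 1_{j\ge1}Dx$. Hence $\mathbf 1_{j\ge1}Dx=Dx'$ for some $x'$. Applying (D.1) to $x'$ on the first half gives $x'_0=0$. Applying it to $x-x'$ on the second half gives $Gx_0=0$.

Now let $\xi\in\Omega^{2n}$ be within $\varepsilon$ of $\xi^\circ$, and let $x$ be feasible for $\xi$. Hoffman's bound gives $|Gx_0|\le C\varepsilon$.

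On either half of the block, consider the system that requires $x'$ to be feasible on that half and to satisfy $Gx_0'=Gx_0$. It is solved by $x$, and the zero sequence violates it by at most $C\varepsilon$. So it has a solution of norm at most $C\varepsilon$. We can therefore replace either $(x_{-n},\dots,x_0)$ or $(x_1,\dots,x_n)$ by states of size $C\varepsilon$, keeping the other states and keeping feasibility.

**A free block.** Let $m=q+2n$. Consider noise consisting of a pinning block, then $2q+1$ *quiet* stages with $|\xi_i|\le\varepsilon$ centred at $j$, then another pinning block. Take $\varepsilon\le1/q$ small. The constants in this argument do not depend on $q$.

Let $x$ have least cost for its end states. Replace the inner halves of the two pinning blocks as above, and set the states between them to zero. The result is feasible because $0$ is interior to $\Omega$. Its cost is at most $C$ because $\Omega$ is bounded. Hence $\sum|r_i|^2\le C$ along $x$.

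On each side of $j$ there are then $n$ consecutive quiet stages with $\sum|r_i|^2\le C/q$. By (D.1), the last state in each of these groups has norm at most $Cq^{-1/2}$. Set the states strictly between these two to zero. For large $q$ this is feasible, and the affected stages cost at most $C/q$.

Optimality gives $|r_j|^2\le C/q$, so $r_j$ is interior to $\Omega$ when $q$ is large. Fix such a $q$ and $\varepsilon$. The noise blocks described have positive volume in $\Omega^{2m+1}$, so they have probability at least $c$.

### D.2 Contraction at Free Stages

For two extremals with the same data, let $\varphi_j=\Delta f_j^T\Delta x_j-W(\Delta x_j)$. By (A.1), (A.2) and monotonicity,
$$\varphi_0\ge0,\qquad\varphi_j-\varphi_{j-1}\ge\tfrac34|\Delta r_j|^2+\kappa|\Delta x_j|^2.$$
At a free stage $j\le T-m$ we have $\Delta\lambda_j=\Delta r_j$. This has three consequences:
$$\varphi_j\le C|\Delta r_j|^2\le C,\qquad\varphi_j\le C(\varphi_j-\varphi_{j-1}),\qquad|\Delta f_j|^2\le C\varphi_j.$$
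Use the first at the last free stage, the second at each free stage after $j$, and the third at $j$. This completes the proof of Lemma 3. ∎

### D.3 Proof of Theorem 3

**Exactness.** Suppose $j_0$ is moved to $j$ at step $T$. By Lemma 3, every extremal on $[0,T']$ with $T'\ge T$ has $f_j$ in the tested ball, whatever the later data. Here $f_j\in\operatorname{range}G^T=\mathcal F$.

The record at $j$ is never recomputed. By Lemma 2, the window based at $j_0$ therefore always passes, and the erased records are never needed. The arguments of Appendix C remain valid.

**Arrival cost.** For each $f\in\mathbb R^n$, the extremal with terminal costate $f$ has $f_{j_0}\in\mathcal C_{j_0}$. So it also solves (5) with $b=j_0$ and the extra term $-f^Tx_T$. The convex conjugates of $Z_T$ and of the window value function thus have the common subgradient $x_T(f)$ at every $f$. They differ by a constant, and hence so do the two closed convex functions themselves.

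**Memory.** Let $N$ be large and $T>N$. Disjoint blocks have independent noise. So, except with probability $Ce^{-cN}$, there is a free stage $j\in(T-N,T-N/2]$ followed by at least $cN$ free stages up to $T-m$. Its test radius is at most $Ce^{-c_2N}$ for some constant $c_2>0$. It suffices to show that $j$ passes the test if $j>j_0$.

By (B.6) and a union bound, we may assume $\ell_j\le N$ for every $j$ in this interval. Then $\mathcal L_j$ involves only stages $k\ge T-2N$.

Put $h=e^{-c_2N/(p+2)}$. Apply Lemma B.4 to the FIE at time $T$, for every stage $k\ge1$ in $[T-2N,T-N/2]$. Except with probability $Ce^{-cN}$, every inequality in $\mathcal L_j$ then has slack at least $ch^p$ at the current $f_j$, and $\|K_{\{k\}}\|\le h^{-2}$.

The linearized conditions are the optimality conditions of the problem
$$v^TK_{\{k\}}v=\min\big\{\|\delta r\|^2:\ \delta r=\delta\xi+D\delta x,\ \text{each }\delta r_i\text{ parallel to }\Phi_i\big\},$$
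where $\delta\xi$ equals $v$ at stage $k$ and is zero elsewhere. Removing stages cannot increase this minimum. So the bound $h^{-2}$ also holds for the pattern cut off at $j$.

By (A.6), each inequality in $\mathcal L_j$ has slope at most $C/h$ in $f_j$. On the test ball, whose radius is at most $Ch^{p+2}$, it varies by at most $Ch^{p+1}$. For large $N$ this is less than its slack, so $j$ passes.

Thus $\mathbb P(T-j_0>N)\le Ce^{-cN}$. The stored lists are bounded as in Appendix C. Step 4 costs a fixed number of LPs of fixed size, plus work linear in the memory. ∎
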